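# Single-Update Fictitious Play on Networks: The 1/log N Threshold for the Emergence of a Convention

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of $N$ players plays a symmetric $2\times2$ coordination game. In each period one player observes his contacts, adds one action to a private history, and best-replies to that whole history. Let $\lambda$ be the spectral distance between the contact network and uniform matching. Fix any such game and any smooth majoritarian learning map. We prove that if $\lambda\le c/\log N$, then from arbitrary initial histories of length at most $\log N$ a single convention is reached with probability tending to one. All but a vanishing share of the players have adopted it for good after $O(\log^2N)$ observations each. The order $1/\log N$ is optimal: in the pure coordination game, on a weighted network with $\lambda=C/\log N$, a population can stay split forever with probability tending to one. We also show that the risk-dominant convention is selected on regular expanders with $\lambda$ below a constant, given a symmetric learning map and independent, symmetric, bounded initial histories.

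## 1 Introduction

Conventions are the standard example of equilibria that arise without anyone announcing them (Lewis (1969)). Fictitious play (Brown (1951)) gives a simple account of how this can happen: each player best-replies to the frequencies of the actions he has seen. Large-population versions are discussed by Fudenberg and Kreps (1993) and Ellison (1997), and are developed for perturbed best replies by Fudenberg and Takahashi (2011) and Hu, Soh and Piliouras (2023). The paper from which we start, cited as [S], lets a single player update in each period. It finds that a convention emerges when everybody can observe everybody, and it computes the probability of each convention for two players. It closes by asking what happens when players learn from only a subset of the population, or use more general learning maps.

The list of equilibria does not answer this question. An inward-looking group can sustain its own convention (Morris (2000)), and such equilibria already appear when the network departs from uniform matching by an amount of order $1/N$. What matters is whether learning falls into them. Experiments suggest that the degree of mixing is decisive (Centola and Baronchelli (2015)). We determine, up to a constant factor, how much mixing guarantees a convention.

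Let $\lambda$ be the spectral distance between the network and uniform matching. Our main result has two halves. If $\lambda\le c/\log N$, a convention is reached with probability tending to one (Proposition 1). This holds for every symmetric $2\times2$ coordination game, every smooth majoritarian learning map, every network, and all initial histories of length at most $\log N$. If $\lambda\ge C/\log N$, the conclusion can fail in the pure coordination game, on a weighted network, with initial histories of length at most two (Proposition 2). The largest population that is guaranteed to coordinate at a given small $\lambda$ thus has size $e^{\Theta(1/\lambda)}$.

The threshold comes from a race. After $t$ observations each, the players' evidence is spread over a range $\sqrt t$, so a share $t^{-1/2}$ of them is about to switch. A small imbalance between the actions is therefore multiplied by $e^{c\sqrt t}$. Chance supplies an imbalance of order $N^{-1/2}$, which becomes decisive when $\sqrt t\approx\log N$. Meanwhile the network gives each player a local bias of order $\lambda t$, which overwhelms his sampling noise when $\sqrt t\approx1/\lambda$.

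The difficulty is that the decisive imbalance is far smaller than the error of any mean-field approximation. The same obstacle appears for opinion dynamics without memory. For best-of-$r$ voting on nearly regular graphs, Shimizu and Shiraga (2020) obtain fast consensus from arbitrary configurations when $\lambda=O(N^{-1/4})$. On sparser expanders they require an initial bias, as do Cooper et al. (2015), Mossel, Neeman and Tamuz (2014), and Gheissari, Sly and Sohn (2025) for related rules. Goel and Sah (2026) analyze majority dynamics on sparse random graphs. None of these results covers players with unbounded memory.

We do not track the imbalance. We couple the population with a copy that is slightly biased toward one action, and we show that the copy must reach that convention whenever the original stays undecided. The bias is too small to be detected statistically, so the original can rarely stay undecided. Adding a few random changes in this way is the sprinkling method of random graph theory (Ajtai, Komlós and Szemerédi (1982)), and undetectable perturbations are used to prove anti-concentration by Chatterjee (2019). The work specific to fictitious play is a local limit theorem for the players' evidence, and a proof that the bias spreads through the few players who are about to switch.

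Section 2 sets up the model. Section 3 states the threshold. Section 4 studies small biases, including on networks above the threshold. Section 5 treats equilibrium selection, and Section 6 concludes. The proofs are in the Appendix.

## 2 The model

**Strategies and beliefs:** The game is a symmetric $2\times2$ coordination game with actions $A$ and $B$. Let $\mu\in(0,1)$ be the probability of $A$ that makes a player indifferent. Action $A$ is risk-dominant if $\mu<1/2$.

Player $i$ has a nonempty history containing $w_{i,1}$ observations of $A$ and $w_{i,2}$ observations of $B$. As in [S], he plays $A$ if and only if $w_{i,1}/(w_{i,1}+w_{i,2})\ge\mu$. Define his *score* $X_i$ and his action $s_i$ by

$$X_i=w_{i,1}-\theta w_{i,2},\qquad \theta=\frac{\mu}{1-\mu},\qquad s_i=I[X_i\ge0].$$

Let $m=\frac1N\sum_i s_i$ be the share of $A$ players.

**The network:** A network is an $N\times N$ stochastic matrix $P=(p_{ij})$, where $p_{ij}$ is the weight of player $j$ among the contacts of player $i$. It need not be symmetric. The share of $A$ players among the contacts of $i$ is $h_i=(Ps)_i$. With $J$ the all-ones matrix, define the operator norm

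$$\lambda=\|P-J/N\|_{2\to2}.$$

The uniform matching of [S] has $\lambda=1/(N-1)$. For a regular undirected graph, $\lambda$ is the largest absolute value of a nontrivial eigenvalue of $P$.

**The evolution of beliefs:** In each period one player $i$ is drawn uniformly. He records $A$ with probability $f(h_i)$ and records $B$ otherwise.

**Definition.** A learning map $f:[0,1]\to[0,1]$ is *smooth majoritarian* if it is continuously differentiable, $f(0)=0$, $f(1)=1$, and $f'>0$ on $(0,1)$.

The uniform map $f(h)=h$ is an example. So is the map that records the majority of an odd number of contacts sampled with replacement. We assume throughout that $f$ is smooth majoritarian.

We place the periods at the points of a Poisson process of rate $N$. This leaves the sequence of states unchanged, and each player makes on average one observation per unit of time. Thus

$$X_i\to X_i+1\ \text{ at rate } f(h_i),\qquad X_i\to X_i-\theta\ \text{ at rate } 1-f(h_i).\tag{1}$$

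**Definition.** Convention $A$ is *reached* if all players play $A$ from some time on. We call this event $\mathbf A$, and define $\mathbf B$ likewise.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\mu$ and $f$, and $N$ is sufficiently large in terms of $\mu$ and $f$.

## 3 Learning from a subset of the players

### 3.1 Networks below the threshold

**Proposition 1.** *There are constants $c,C$ with the following property. Suppose that $\lambda\le c/\log N$ and that every initial history has length at most $\log N$. Then, with probability at least $1-N^{-1/5}$:*

1. *one of the two conventions is reached;*
2. *for every integer $n\ge1$, the share of players who ever deviate from it after time $C^n\log^2N$ is at most $(C\lambda^2)^n$.*

*Proof.* See Appendix 7.5.

With $n=1$, all but a share $O(\lambda^2)$ of the players have settled by time $C\log^2N$. Unanimity follows by time $N^{O(1/\log\log N)}$, and by time $O(\log^2N)$ if $\lambda\le N^{-\gamma}$ for a fixed $\gamma>0$.

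A random $d$-regular graph with $3\le d\le N/2$ has $\lambda=O(d^{-1/2})$ with probability tending to one (Cook, Goldstein and Johnson (2018), Tikhomirov and Youssef (2019)). Hence $C\log^2N$ random contacts per player are enough, even if the initial histories are chosen with knowledge of the graph.

### 3.2 The friendship network

Let $N$ be even, and split the players into pairs $\{i,i^*\}$ of friends. For $1/(N-1)\le\lambda\le1/2$, put

$$p_{ii^*}=\lambda,\qquad p_{ij}=\frac{1-\lambda}{N-2}\quad(j\ne i,i^*).$$

The nontrivial eigenvalues are $-\lambda$ and $\lambda-2(1-\lambda)/(N-2)$, so the spectral distance is $\lambda$. The value $\lambda=1/(N-1)$ gives uniform matching.

Take $\mu=1/2$ and $f(h)=h$. If $4$ divides $N$ and $\lambda>2/N$, every profile in which half of the pairs play $A$ and half play $B$ is a strict Nash equilibrium. For $2/N<\lambda\le c/\log N$, Proposition 1 says that learning avoids all of these equilibria, even if it starts at one of them with short histories. For larger $\lambda$ the population can stay divided.

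**Proposition 2.** *Consider the friendship network with $\mu=1/2$ and $f(h)=h$. In each pair, let one player start with the history $(A,B)$ and the other with the history $(B)$. There are absolute constants $c,C,\lambda_1>0$ such that each of the following holds with probability at least $1-N^{-1/5}$.*

1. *If $C/\log N\le\lambda\le\lambda_1$, then $|m(t)-1/2|\le\lambda$ for all $t\ge0$, and no convention is reached.*
2. *If $1/(N-1)\le\lambda\le1/2$, then $|m(t)-1/2|\le N^{-1/5}$ for all $t\le c\log^2N$.*

*Proof.* See Appendix 7.6.

The threshold $1/\log N$ and the time $\log^2N$ in Proposition 1 are therefore both of the right order.

## 4 Small biases

Suppose that $A$ is slightly more noticeable than $B$.

**Definition.** The *$\delta$-biased process* is (1) with the rate $f(h_i)$ of $A$ observations replaced by $(1+\delta)f(h_i)$. Its law is $\Pr_\delta$.

The next result also covers networks of bounded degree. Unless the population reaches $B$ by itself, a bias that is exponentially small in $1/\lambda$ takes it to $A$.

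**Proposition 3.** *There are constants $c,C,\delta_0>0$ such that the following hold.*

1. *Suppose that $N^{-3/4}\le\delta\le\delta_0$, that $\lambda\log(1/\delta)\le c$, and that every initial history has length at most $2\log(1/\delta)$. Then*
$$\Pr\nolimits_\delta[\mathbf A]+\Pr\nolimits_0[\mathbf B]\ge1-N^{-1/5}.$$
2. *The first part of Proposition 2 remains true for the $\delta$-biased process whenever $0\le\delta\le e^{-C/\lambda}$.*

*Proof.* See Appendices 7.5 and 7.6.

## 5 Initial conditions and risk dominance

For two players under symmetric conditions, [S] finds that the risk-dominant convention is the more likely one. On a large regular expander it is selected with probability tending to one, however small its payoff advantage.

**Proposition 4.** *Suppose that $f(1-h)=1-f(h)$. Let the initial histories be independent and identically distributed, of length at most $w$, with a law that is invariant under exchanging $A$ and $B$. There is $\lambda_2>0$, depending only on $f$ and $w$, such that $\Pr[\mathbf A]\to1$ as $N\to\infty$, uniformly over all $\mu<1/2$ and all doubly stochastic networks with $\lambda\le\lambda_2$.*

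*Proof.* See Appendix 7.7.

## 6 Conclusion

A society that learns from personal experience must amplify a chance imbalance before local experience hardens its members' beliefs. The first process takes time $\log^2N$, and the second can be complete by time $\lambda^{-2}$. This places the worst-case threshold at $\lambda\asymp1/\log N$, far above the level at which divided equilibria first appear.

We have not matched the constants in Propositions 1 and 2. Our counterexample is a weighted network, and we do not know whether order $\log^2N$ contacts are necessary on random regular graphs. Games with more than two actions also remain open, since our couplings use the order on the scores.

## 7 Appendix

### 7.1 Details of the dynamics

For $v,v'\in\mathbb R^N$ write $\bar v=\frac1N\sum_iv_i$, $\langle v,v'\rangle=\frac1N\sum_iv_iv'_i$ and $\|v\|^2=\langle v,v\rangle$. For a set $S$ of players, $|S|$ is its *share* of the population. By the definition of $\lambda$ and Chebyshev's inequality, every $v\in[0,1]^N$ satisfies

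$$\|Pv-\bar v\mathbf 1\|^2\le\lambda^2\bar v,\qquad \big|\{i:|(Pv)_i-\bar v|\ge y\}\big|\le\lambda^2\bar v/y^2\quad(y>0).\tag{2}$$

The same bounds hold for $P^\top$. Put $L=\max f'$.

We use two constructions of (1).

- In the *clock construction*, each player has a rate-one Poisson clock with independent uniform marks. When it rings, he records $A$ if the mark is at most $f(h_i)$.
- In the *ordered construction*, upward and downward jumps are driven by separate Poisson measures, shared between the systems being compared. While one system has larger upward rates and smaller downward rates, the differences between its scores and those of the other are nondecreasing. In particular, raising the initial scores or the bias raises all later scores.

Lemma 1 will fix a constant $a\in(0,1/4)$. Given $a$, fix $\kappa\in(0,1)$ such that

$$f(y)\ge\kappa,\qquad f(y')-f(y)\ge\kappa(y'-y)\qquad\text{if } a/2\le y\le1-a/2\text{ and } y\le y'\le1.\tag{3}$$

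Given an integer $R$, put $T=R^2$. Let $U$ be the event that $m(t)\in[a,1-a]$ for all $t\le T$. Let $E_A$ (respectively $E_B$) be the event that $m$ leaves this interval by time $T$ and first does so above (respectively below). These three events partition the sample space.

Lemmas 2 and 3 use the following hypothesis, with $R_0$ a sufficiently large constant and $c_0$ a sufficiently small one.

**(H)** $R_0\le R\le\log^2N$, $\lambda R\le c_0$, and all initial histories have length at most $R/(1+\theta)$.

Under (H), $|X_i(0)|\le R$ for every $i$.

### 7.2 A large majority takes over

**Lemma 1.** *There are constants $a,\lambda_0,C$, with $C\lambda_0^2<1$, such that the following holds. Let $\lambda\le\lambda_0$ and $H\ge\log^2N$. Suppose that $m(0)>1-2a$ and $X_i(0)\ge-H$ for all $i$. Then, with probability $1-O(1/N)$, for every $n\ge1$ the share of players who play $B$ at some time after $C^nH$ is at most $(C\lambda^2)^n$. In particular, $\mathbf A$ occurs. The same holds with the two actions exchanged.*

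*Proof.* Use the clock construction. Choose $\varepsilon\in(0,1/2)$ so that $z_0=f(1-\varepsilon)$ satisfies $v_0:=z_0-\theta(1-z_0)>0$. Let $Y_i$ be the walk from $0$ that uses the clock of player $i$, adds $1$ when the mark is at most $z_0$, and subtracts $\theta$ otherwise. These walks are independent and have drift $v_0$. While $h_i\ge1-\varepsilon$, the difference $X_i-Y_i$ does not decrease.

Choose an integer $M$ with $\Pr[\inf_tY_i(t)<-M]\le\varepsilon/32$. Choose $t_0$ so that a clock rings fewer than $M$ times by $t_0$ with probability at most $\varepsilon/32$. Finally, choose $a$ with $5ae^{2Lt_0}\le\varepsilon/16$, and require $\lambda_0^2\le\min(a,\varepsilon^2/8)$.

**I - Most players build a margin.** Call a player *exposed* if he played $B$ at time $0$ or has recorded $B$ since. Every $B$ player is exposed. If the exposed share is $k$, then by (2) and $1-f(h)\le L(1-h)$, new exposures occur at total rate at most

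$$NL(k+\lambda\sqrt k)\le2LN(k+a).$$

So the number of exposed players is dominated by a Yule process of rate $2L$ started from at most $4aN$ individuals. By Chebyshev's inequality, the exposed share at $t_0$ is at most $\varepsilon/16$ with probability $1-O(1/N)$.

Let $S_*$ consist of the players who are exposed at $t_0$, who have updated fewer than $M$ times by $t_0$, or for whom $\inf_{t\ge t_0}(Y_i(t)-Y_i(t_0))<-M$. With probability $1-O(1/N)$ we have $|S_*|\le3\varepsilon/16$. Every player outside $S_*$ has $X_i(t_0)\ge M$.

**II - A set that never switches.** Start from $S=S_*$ and add, one at a time, any player with $(P1_S)_i>\varepsilon$. Suppose that $|S|$ exceeds $2|S_*|$ at some point. At the first such point $|S|\le\varepsilon/2$, and more than half of the members of $S$ satisfy $(P1_S)_i>\varepsilon$. Then (2) gives $|S|/2<4\lambda^2|S|/\varepsilon^2$, a contradiction.

The procedure therefore ends with a set $S_0$ such that $|S_0|\le\varepsilon/2$ and $(P1_{S_0})_i\le\varepsilon$ for all $i\notin S_0$. No player outside $S_0$ plays $B$ after $t_0$. Indeed, until the first one did, all of them would have $h_i\ge1-\varepsilon$, and hence $X_i(t)\ge M+Y_i(t)-Y_i(t_0)\ge0$.

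**III - The remaining players follow.** Put $S_{n+1}=\{i:(P1_{S_n})_i>\varepsilon\}$. By (2), $|S_{n+1}|\le(4\lambda^2/\varepsilon^2)|S_n|$.

With probability $1-O(1/N)$, for every $i$ and every $t\ge H$, we have $|Y_i(t)-v_0t|\le v_0t/2$ and player $i$ has updated at most $2t$ times. Suppose that all players outside $S_n$ play $A$ from some time $u\ge H$ on. Then for $i\notin S_{n+1}$ and $t\ge u$,

$$X_i(t)\ge-H-2\theta u+Y_i(t)-Y_i(u)\ge\tfrac12v_0t-\big(1+2\theta+\tfrac32v_0\big)u.$$

This is positive for $t\ge Cu$. Induction from $u=H$ proves the claim, after decreasing $\lambda_0$ if necessary.

The argument for $B$ is the same, applied to $-X/\theta$. We take the smaller of the two values of $a$ and of $\lambda_0$. ∎

### 7.3 A local limit theorem for the scores

Put $\rho_t(x)=|\{i:x\le X_i(t)<x+1\}|$.

**Lemma 2.** *There are constants $c_1\in(0,1]$ and $K$ such that the following holds under (H). Outside an event of probability at most $N^{-1/3}$, if $U$ occurs, then for all $t\in[T/4,T]$:*

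*(i) $\rho_t(x)\ge c_1/R$ for every $x\in[-R,0]$;*

*(ii) the share of players with $X_i(t)<-KR$ is at most $a/2$.*

*Proof.* **I - The noise.** For a count vector $w\in\mathbb Z_+^2$, let $\nu_t(w)$ be the share of players whose history has these counts. Let $\mathcal M_t(w)$ be the martingale part of $\nu_t(w)$, started at $0$. Updates occur at rate $N$, and each changes two coordinates by $1/N$. Doob's inequality therefore gives

$$\mathbb E\sum_w\sup_{t\le T}\mathcal M_t(w)^2\le8T/N.$$

Outside an event of probability $N^{-1/3}$, this sum is at most $N^{-1/2}$ and no history is longer than $\log^5N$ at time $T$. Then $\mathcal M(w)$ vanishes on $[0,T]$ for all but $O(\log^{10}N)$ vectors $w$. By Cauchy–Schwarz,

$$(1+T)\sum_w\sup_{t\le T}|\mathcal M_t(w)|\le N^{-1/5}.\tag{4}$$

The rest of the proof is deterministic. Fix a path in $U$ that satisfies (4).

**II - Comparison with a common walk.** Put $z(u)=f(m(u))$, so that $z\ge\kappa$ on $[0,T]$. For $u\le t\le T$ let

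$$\alpha_{u,t}=\int_u^tz,\qquad \beta_{u,t}=t-u-\alpha_{u,t},\qquad \xi_{u,t}=\Pi-\theta\Pi'.$$

Here $\Pi$ and $\Pi'$ are auxiliary independent Poisson variables with means $\alpha_{u,t}$ and $\beta_{u,t}$. Fix $t$ and $x$, and define

$$g_u(y)=\Pr\big[y+\xi_{u,t}\in[x,x+1)\big],\qquad G_t(x)=\frac1N\sum_ig_0(X_i(0)).$$

Then $g_t$ is the indicator of $[x,x+1)$, and

$$-\partial_ug_u(y)=z(u)\,[g_u(y+1)-g_u(y)]+(1-z(u))\,[g_u(y-\theta)-g_u(y)].$$

Put $e_i=f(h_i)-z$ and $\Delta_u(y)=g_u(y+1)-g_u(y-\theta)$. By (2), $\|e\|\le L\lambda$. Differentiating $\frac1N\sum_ig_u(X_i(u))$ along the path gives

$$\rho_t(x)-G_t(x)=\int_0^t\big\langle e(u),\Delta_u(X(u))\big\rangle\,du+\sum_w\int_0^tg_u(w_1-\theta w_2)\,d\mathcal M_u(w).\tag{5}$$

The last integrals are pathwise Stieltjes integrals, so it does not matter that $g_u$ depends on the future of the path. Since $|g_u|\le1$ and $|\partial_ug_u|\le1$, integration by parts and (4) bound their sum by $N^{-1/5}$.

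**III - The network error.** Let $p_\alpha$ be the Poisson mass function with mean $\alpha$, extended by zero to $\mathbb Z$. We have $\max p_\alpha\le C(1+\alpha)^{-1/2}$. By Plancherel's identity,

$$\sum_k\big(p_\alpha(k+1)-p_\alpha(k)\big)^2=\frac1\pi\int_{-\pi}^\pi(1-\cos\phi)\,e^{-2\alpha(1-\cos\phi)}\,d\phi\le C(1+\alpha)^{-3/2}.$$

Now $g_u(y)=\mathbb E\,p_{\alpha_{u,t}}(\lceil x-y+\theta\Pi'\rceil)$. Fix $\Pi'$ and let $y$ range over $[n,n+1)$. The corresponding contribution to $|\Delta_u(y)|$ is bounded by a sum of at most $\theta+3$ consecutive absolute increments of $p_{\alpha_{u,t}}$, and their indices shift by one when $n$ does. Minkowski's inequality and $\alpha_{u,t}\ge\kappa(t-u)$ give

$$\sum_{n\in\mathbb Z}\ \sup_{y\in[n,n+1)}\Delta_u(y)^2\le C(1+t-u)^{-3/2},\qquad G_t(x)\le C(1+t)^{-1/2}.$$

Let $Q=\sup_{u\le T}\sup_y(1+u)^{1/2}\rho_u(y)$, which is finite. Grouping the players by unit intervals,

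$$\|\Delta_u(X(u))\|^2\le CQ\,(1+u)^{-1/2}(1+t-u)^{-3/2}.$$

The integral $\int_0^tu^{-1/4}(t-u)^{-3/4}du$ does not depend on $t$. So (5) and Cauchy–Schwarz give

$$|\rho_t(x)-G_t(x)|\le C\lambda\sqrt Q+N^{-1/5}.$$

It follows that $Q\le C+C\lambda R\sqrt Q$, and hence $Q\le C$. We have proved

$$|\rho_t(x)-G_t(x)|\le C\lambda+N^{-1/5}\qquad(t\le T,\ x\in\mathbb R).\tag{6}$$

**IV - Conclusion.** Let $\bar\xi=\alpha_{0,t}-\theta\beta_{0,t}$. The variance of $\xi_{0,t}$ is at most $(1+\theta^2)R^2$. So there is an integer constant $K'$ such that each $X_i(0)+\xi_{0,t}$ lies in $[\bar\xi-K'R,\bar\xi+K'R)$ with probability at least $1-a/4$.

Sum (6) over the $2K'R$ unit subintervals of this interval. If $c_0$ is small, the interval contains the scores of a share at least $1-a/2$ of the players. As $m(t)\in[a,1-a]$, it contains scores of both $A$ players and $B$ players. Therefore $|\bar\xi|\le K'R$, and (ii) holds with $K=2K'$.

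For (i), let $t\ge T/4$ and $x\in[-R,0]$. With probability at least $3/4$ we have $|\Pi'-\beta_{0,t}|\le2R$. In that case $\lceil x-X_i(0)+\theta\Pi'\rceil$ is within $CR$ of $\alpha_{0,t}$. Since $\kappa R^2/4\le\alpha_{0,t}\le R^2$, Stirling's formula shows that $p_{\alpha_{0,t}}$ is at least $c/R$ there, provided $R_0$ is large. Hence $G_t(x)\ge c/R$, and (6) gives (i) when $c_0$ is small. ∎

### 7.4 An undecided population amplifies a small bias

Let $X$ be the unbiased process. We build a $\delta$-biased process $X'$, with $X'(0)\ge X(0)$, from $X$ and from randomness independent of $X$. Primes denote the quantities of $X'$.

- Every upward jump of $X_i$ is copied.
- A downward jump of $X_i$ is copied with probability $(1-f(h_i'))/(1-f(h_i))$.
- Extra upward jumps occur at rate $r_i=(1+\delta)f(h_i')-f(h_i)$. They are the points that lie below the graph of $r_i$ in an independent unit Poisson measure on $[0,\infty)^2$, one measure for each player.

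The difference $D_i=X_i'-X_i$ is nonnegative and nondecreasing, so $h'\ge h$ and the construction is well defined. The process $X'$ has the $\delta$-biased rates. The Poisson measures keep their law when we condition on the entire path of $X$.

**Lemma 3.** *There is a constant $C_1$ such that the following holds under (H). Fix a path of $X$ in $U$ that has properties (i) and (ii) of Lemma 2. Suppose that either*

*(a) $X'(0)=X(0)$, $N^{-3/4}\le\delta\le1/2$ and $R\ge C_1\log(1/\delta)$; or*

*(b) $\delta=0$ and $X_i'(0)=X_i(0)+1$ for all $i$.*

*Then, conditionally on this path, $m'(T)>1-a$ with probability at least $1-1/N$.*

*Proof.* All probabilities are conditional on the path of $X$. Put

$$d_t=s'(t)-s(t),\qquad \zeta=\frac{c_1}{2R},\qquad W=\frac{32}{\kappa\zeta},\qquad \eta=\frac{\zeta}{512}.$$

We take $c_0$ so small that $\lambda\le\zeta/32$.

Let $F_t=\{i:h_i(t)\notin[a/2,1-a/2]\}$. By (2), $|F_t|\le4\lambda^2/a^2\le\zeta/8$. By (3),

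$$r_i(t)\ge\kappa\big((Pd_t)_i+\delta\big)\qquad\text{for } i\notin F_t.\tag{7}$$

Call player $j$ *marked* once $D_j\ge1$. He then stays marked. Let $Z_t=\{j:-1\le X_j(t)<0\}$. A marked player in $Z_t$ has $d_{t,j}=1$. By (i), $|Z_t|\ge2\zeta$ for $t\in[T/4,T]$.

**I - Players who pass the difference on.** Let $\mathcal J_1,\dots,\mathcal J_{n_*}$ be consecutive time windows of length $W$, starting at $T/4$, as many as fit in $[T/4,3T/4]$. Working backward in $n$, we construct vectors $y_t\in[0,1]^N$ for $t\in\mathcal J_n$, supported on $Z_t$ and with $\bar y_t=\zeta$. Their averages

$$\omega^n=\frac1W\int_{\mathcal J_n}y_t\,dt$$

also have mean $\zeta$.

For $t\in\mathcal J_n$, remove from $Z_t$ every $j$ with $(P^\top1_{F_t})_j>\zeta/4$. If $n<n_*$, also remove every $j$ with $(P^\top\omega^{n+1})_j<\zeta/2$. By (2), the removed share is at most $8\lambda^2/\zeta+4\lambda^2/\zeta\le\zeta$. Let $y_t$ be the multiple of the indicator of the remaining set that has mean $\zeta$. For $n<n_*$ and $j$ in the support of $y_t$, we then have

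$$\big(P^\top(\omega^{n+1}1_{F_t^c})\big)_j\ge\zeta/4.\tag{8}$$

All of these objects are determined by the path of $X$.

**II - Exponential growth.** Let $\mathcal I_n$ be the set of players marked at the start of $\mathcal J_n$, and put $M_n=\langle\omega^n,1_{\mathcal I_n}\rangle$. We claim that, with probability at least $1-1/(2N)$,

$$M_n\ge\eta\quad\text{for every window }\mathcal J_n\subset[T/2,3T/4].\tag{9}$$

In case (b) everybody is marked and $M_n=\zeta$. Consider case (a).

By (7), each player $i$ is marked by time $1$ if his Poisson measure has a point in a fixed region of area $q_i=\kappa\delta\int_0^1I[i\notin F_t]\,dt\le1$. We have

$$\langle\omega^1,1-e^{-q}\rangle\ge\tfrac12\kappa\delta(\zeta-\zeta/8)\ge\kappa\delta\zeta/4.$$

By Chernoff's bound, $M_1\ge\kappa\delta\zeta/8$ except with probability $e^{-cN\delta/R}$.

Now let $n<n_*$, and condition on everything up to the start of $\mathcal J_n$. Multiply $y_t1_{\mathcal I_n}$ by a factor at most one, the same for all $t\in\mathcal J_n$, to obtain vectors $v_t$ whose time average $v$ has mean $\bar v=\min(M_n,\eta)$. Throughout the window, $d_t\ge v_t$. By (7), player $i$ belongs to $\mathcal I_{n+1}$ if his Poisson measure has a point in a known region of area

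$$q_i=\kappa\int_{\mathcal J_n}I[i\notin F_t]\,(Pv_t)_i\,dt\le\kappa W(Pv)_i.$$

These events are independent. By (8) and (2), respectively,

$$\langle\omega^{n+1},q\rangle\ge\tfrac14\kappa W\zeta\bar v,\qquad \tfrac12\langle\omega^{n+1},q^2\rangle\le\kappa^2W^2(\zeta\bar v^2+\lambda^2\bar v).$$

Since $1-e^{-q}\ge q-q^2/2$ and $\kappa W\zeta=32$,

$$\langle\omega^{n+1},1-e^{-q}\rangle\ge32\bar v\Big(\frac14-\frac{32\bar v}{\zeta}-\frac{32\lambda^2}{\zeta^2}\Big)\ge4\bar v.$$

By Chernoff's bound, $M_{n+1}\ge2\min(M_n,\eta)$ except with conditional probability $e^{-N\bar v/2}$.

The interval $[T/4,T/2]$ contains $\lfloor\kappa c_1R/256\rfloor$ windows. If $C_1$ is large, that many doublings carry $\kappa\delta\zeta/8$ beyond $\eta$. The total failure probability is at most $CRe^{-cN\delta/R}\le1/(2N)$. This proves (9).

**III - From marks to large differences.** Let $\Lambda_i(t)=\int_0^tr_i$, and let $n_i(t)\le D_i(t)$ count the extra jumps of player $i$. For each set $S$ of players, $\exp\sum_{i\in S}(\Lambda_i/2-n_i)$ is a supermartingale, because $1-e^{-1}\ge1/2$. By the maximal inequality and a union bound over the $2^N$ sets, with probability at least $1-e^{-N}$ none of them ever reaches $e^{2N}$. On this event, for all $t\le T$ and $\ell>0$,

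$$|\{i:\Lambda_i(t)\ge\ell,\ D_i(t)<\ell/4\}|\le8/\ell.\tag{10}$$

Suppose that the time average of $\bar d_t$ over an interval of length $T/4$ is at least $\gamma$. Apply (2) to the time average of $d_t$. Apart from a share $4\lambda^2/\gamma$, every player has a time average of $(Pd_t)_i$ of at least $\gamma/2$. By Markov's inequality, apart from a share $16\lambda^2/(a^2\gamma)$, every player spends at most a fraction $\gamma/4$ of the interval in $F_t$. For the remaining players, (7) gives $\Lambda_i\ge\kappa\gamma T/16$ at the end of the interval. By (10), at that time

$$D_i\ge\kappa\gamma T/64\quad\text{apart from a share } C\Big(\frac{\lambda^2}{\gamma}+\frac1{\gamma T}\Big).\tag{11}$$

We use (11) twice. For large $R$, the windows in (9) cover at least half of $[T/2,3T/4]$. So (11) applies to that interval with $\gamma=\eta/2$, which is a constant times $1/R$. It gives $D_i(3T/4)\ge c_2R$ apart from a share $O(1/R)$, for a constant $c_2\in(0,1]$.

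By (i), at each $t\in[3T/4,T]$ a share at least $c_1\lfloor c_2R\rfloor/R$ of the players has $X_i(t)\in[-c_2R,0)$. Hence $\bar d_t\ge c_1c_2/2$ on this interval, if $R_0$ is large. A second use of (11) gives $D_i(T)\ge cR^2>KR$ apart from a share $O(1/R)$.

Together with (ii), this yields $m'(T)\ge1-a/2-O(1/R)>1-a$. ∎

### 7.5 Proofs of Propositions 1 and 3(1)

Take $\delta$ as in Proposition 3(1), and put $R=\lceil C_2\log(1/\delta)\rceil$ with $C_2=\max(C_1,2+2\theta)$. If $\delta_0$ and $c$ are small, then (H) holds and $\lambda\le\lambda_0$. Moreover $T\le C\log^2N$.

Use the coupling of Appendix 7.4 with $X'(0)=X(0)$, so that $m'\ge m$. If $X\in E_A$, then $X'\in E_A$. If $X\in U$ and $m'(T)>1-a$, then again $X'\in E_A$. Lemmas 2 and 3 therefore give

$$\Pr\nolimits_\delta[E_A]\ge\Pr\nolimits_0[E_A]+\Pr\nolimits_0[U]-2N^{-1/3}=1-\Pr\nolimits_0[E_B]-2N^{-1/3}.\tag{12}$$

With probability $1-O(1/N)$, all scores of both processes are bounded in absolute value by $H=C\log^2N$ up to time $T$. Apply Lemma 1 at the time when $m$ leaves $[a,1-a]$. It gives $\Pr_0[\mathbf B]\ge\Pr_0[E_B]-O(1/N)$.

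The biased process dominates an unbiased one started from the same state, so Lemma 1 also gives $\Pr_\delta[\mathbf A]\ge\Pr_\delta[E_A]-O(1/N)$. With (12), this proves Proposition 3(1).

For Proposition 1, take $\delta=N^{-3/4}$. The hypotheses above then hold. By the likelihood formula for counting processes, the relative entropy of $\Pr_\delta$ with respect to $\Pr_0$ on $[0,T]$ is

$$\big[(1+\delta)\log(1+\delta)-\delta\big]\ \mathbb E_\delta\int_0^T\sum_if(h_i)\,dt\le\tfrac12NT\delta^2.$$

By Pinsker's inequality, $\Pr_\delta[E_A]\le\Pr_0[E_A]+RN^{-1/4}$. Substituting in (12),

$$\Pr\nolimits_0[E_A\cup E_B]\ge1-CN^{-1/4}\log N.$$

Lemma 1, applied at the exit time with $H=C\log^2N$, gives both parts of Proposition 1. ∎

### 7.6 Proofs of Propositions 2 and 3(2)

Here $\theta=1$. Shift all scores by $1/2$, so that they are half-integers and each action $\sigma_i=2s_i-1$ is the sign of the shifted score. Every pair starts at $(1/2,-1/2)$.

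We first study an isolated pair in a deterministic field $\varepsilon(t)$ with $|\varepsilon|\le1/4$. By this we mean that each shifted score jumps by $\pm1$ at rate

$$\tfrac12\big(1\pm(\lambda\sigma^*+\varepsilon(t))\big),$$

where $\sigma^*$ is the friend's action. Let $\Phi(t)$ be the average of the two actions, and put $\varphi(t;\varepsilon)=\mathbb E\Phi(t)$. By symmetry, $\varphi(t;-\varepsilon)=-\varphi(t;\varepsilon)$.

**Lemma 4.** *There is $\lambda_1>0$ such that, if $\lambda\le\lambda_1$ and $|\varepsilon|\le\lambda/24$, the probability that a member of the pair switches after time $u$ is at most $4e^{-\lambda^2u/18}$.*

*Proof.* Let $x,y$ be the shifted scores. Put $S=x+y$, $\Delta=x-y$, $\gamma=\lambda/3$ and $\tau=\tanh(2\gamma S)$, and define

$$V=\frac{\cosh(\gamma\Delta)}{\sqrt{\cosh(2\gamma S)}}.$$

The third derivatives of $V$ are $O(\gamma^3V)$. Let $b_S$ and $b_\Delta$ be the drifts of $S$ and $\Delta$. By Taylor's formula, the generator $\mathcal L$ satisfies

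$$\frac{\mathcal LV}V=-b_S\gamma\tau+b_\Delta\gamma\tanh(\gamma\Delta)+\gamma^2(3\tau^2-1)+O(\gamma^3).$$

If the friends agree, then $b_S=2\lambda\,\mathrm{sgn}\,S+2\varepsilon$ and $b_\Delta=0$. If they disagree, then $b_S=2\varepsilon$ and $b_\Delta=-2\lambda\,\mathrm{sgn}\,\Delta$. In the second case $|\Delta|\ge|S|$, so $\tanh(\gamma|\Delta|)\ge|\tau|/2$. In both cases,

$$\frac{\mathcal LV}V\le-\lambda\gamma|\tau|+3\gamma^2\tau^2-\gamma^2+2\gamma|\varepsilon|+O(\gamma^3)\le-\frac{\gamma^2}2,$$

provided $\lambda_1$ is small. So $e^{\gamma^2t/2}V$ is a positive supermartingale, with initial value at most $2$.

Just after a switch, one score has absolute value $1/2$. Hence $|S|\le|\Delta|+1$ and $V\ge e^{-\gamma}/\sqrt2\ge1/2$. Optional stopping at the first switch after $u$ proves the lemma. ∎

**Lemma 5.** *If $0\le\varepsilon\le1/4$, then*

$$\varphi(t;\varepsilon)\le\int_0^tk(u)\varepsilon(u)\,du$$

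*with $k(u)=16u^{-1/2}$. Under the hypotheses of Lemma 4, one may take $k(u)=16u^{-1/2}e^{-\lambda^2u/72}$.*

*Proof.* Fix $t$. Let $\mathbf x(u)$ be the state of the pair, and let $\psi_u(\mathbf x)$ be the expectation of $\Phi(t)$ given the state $\mathbf x$ at time $u$. Differentiating the generator, the derivative of $\varphi(t;\cdot)$ in a direction $\varepsilon_1$ is $\int_0^t\chi(u)\varepsilon_1(u)\,du$, where

$$\chi(u)=\tfrac12\sum_{j=1}^2\mathbb E\big[\psi_u(\mathbf x(u)+\mathbf e_j)-\psi_u(\mathbf x(u)-\mathbf e_j)\big]$$

and $\mathbf e_1,\mathbf e_2$ are the unit vectors.

In the ordered construction, a difference between two copies never shrinks. So $\psi_u$ is increasing, and a unit added to a score at an earlier time has at least the effect of a unit added later. The same is true of a unit subtracted. Hence $\chi$ is nonnegative and nonincreasing.

By the likelihood formula, $\int_{u/2}^u\chi=\mathbb E[\Phi(t)\mathcal Z]$ for $u\le t$, where

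$$\mathcal Z=\sum_{j,\pm}\int_{u/2}^u\frac{\pm1}{2r_{j,\pm}}\,\big(dn_{j,\pm}-r_{j,\pm}\,du'\big).$$

Here $n_{j,\pm}$ counts the jumps of member $j$ in each direction, and $r_{j,\pm}\ge1/8$ are their rates. Thus $\mathbb E\mathcal Z^2\le4u$, and $\mathcal Z$ has mean zero given the past at time $u/2$. It follows that

$$\frac u2\,\chi(u)\le\mathbb E\big[(\Phi(t)-\Phi(u/2))\mathcal Z\big]\le4\sqrt u\,\Pr[\Phi(t)\ne\Phi(u/2)]^{1/2}.$$

Bounding the probability by $1$, or by Lemma 4, gives $\chi\le k$. The same bound holds for every field $\rho\varepsilon$ with $0\le\rho\le1$. Integrate over $\rho$ and use $\varphi(t;0)=0$. ∎

*Proof of Propositions 2(1) and 3(2).* Let $0\le\delta\le e^{-C/\lambda}$. Use the second kernel of Lemma 5, for which $\int_0^\infty k=16\sqrt{72\pi}/\lambda$. Define

$$\varepsilon_0=3(\delta+N^{-1/3}),\qquad \varepsilon(t)=\varepsilon_0\exp\int_0^tk.$$

Since $\lambda\ge C/\log N$, we have $\varepsilon_0\le6e^{-C/(3\lambda)}$. For large $C$ this gives $\varepsilon(t)\le\lambda/24$ for all $t$. Lemma 5 then yields

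$$\varphi(t;\varepsilon)\le\int_0^tk\varepsilon=\varepsilon(t)-\varepsilon_0.\tag{13}$$

Consider $N/2$ independent pairs in the field $\varepsilon$, and let $\bar\sigma^+$ be their average action. Define $\bar\sigma^-$ likewise with the field $-\varepsilon$. With probability $1-O(1/N)$,

$$|\bar\sigma^\pm(t)\mp\varphi(t;\varepsilon)|\le N^{-1/3}\qquad\text{for all } t.\tag{14}$$

To see this, apply Hoeffding's inequality on a grid of mesh $N^{-1/2}$ in $[0,\log^4N]$. With the stated probability, $O(\sqrt N)$ jumps occur between consecutive grid points, and $\varphi$ moves by $O(N^{-1/2})$ there. By Lemma 4, the probability that anybody switches after time $\log^4N$ is $O(1/N)$, and $\varphi$ moves by $O(1/N)$ after that time.

Couple these two systems with the true process by the ordered construction. In the true process, $2h_i-1$ equals $\lambda\sigma_{i^*}$ plus a term of absolute value at most $|2m-1|+8/N$. The bias adds at most $\delta$ to the upward rate. So the true scores remain between those of the two systems up to and including the first time at which

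$$|2m(t)-1|>\varepsilon(t)-2\delta-8/N.$$

At such a time, (13) and (14) would give $|2m(t)-1|\le\varepsilon(t)-3\delta-2N^{-1/3}$, a contradiction. Hence there is no such time, and $|2m(t)-1|\le\lambda/24$ forever. ∎

*Proof of Proposition 2(2).* Repeat the argument on $[0,c\log^2N]$, with $\delta=0$ and the first kernel of Lemma 5. Then $\varepsilon(t)=3N^{-1/3}e^{32\sqrt t}$, which is at most $N^{-1/5}$ on this interval if $c$ is small. Lemma 4 is not needed. ∎

### 7.7 Proof of Proposition 4

In the clock construction, lowering $\mu$ can only enlarge the set of $A$ players at each time. It therefore suffices to prove the claim for $\mu=1/2$, where $\theta=1$.

Let $X'$ be the process of interest. Let $X$ be the process in which every initial history contains one more $B$. Couple them as in case (b) of Lemma 3. Take a constant integer $R\ge\max(R_0,2w+2)$, and put $\lambda_2=\min(\lambda_0,c_0/R)$.

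The symmetries of $f$ and of the initial law imply that $-1-X'$ has the law of $X$. Hence $\mathbb Em(t)+\mathbb Em'(t)=1$.

Both shares are concentrated. In the clock construction, resample the initial history, clock and marks of one player. Let $S$ consist of this player and of all players who have since recorded a different observation. Player $i$ joins $S$ at rate at most $L(P1_S)_i$. As $P$ is doubly stochastic, the number of players in $S$ is dominated by a Yule process of rate $L$, whose second moment is at most $2e^{2Lt}$. By the Efron–Stein inequality, $m(t)$ and $m'(t)$ have variance at most $e^{2Lt}/N$.

Apply Chebyshev's inequality on a fixed fine grid in $[0,T]$, and bound the number of updates between grid points. With probability tending to one,

$$|m(t)+m'(t)-1|\le a\qquad\text{for all } t\le T.$$

There are now three cases.

- On $E_B$, this inequality shows that $m'$ exceeds $1-2a$ by time $T$.
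- On $E_A$, the same follows from $m'\ge m$.
- On $U$, it follows from Lemmas 2 and 3, apart from an event of vanishing probability.

Finally, apply Lemma 1 to $X'$, with $H=\log^2N$, at the first time that $m'>1-2a$. This gives $\Pr[\mathbf A]\to1$. ∎

## References

[S] The source paper, on fictitious play with a single updating player. The copy used here carries no title or author names.

Ajtai, M., Komlós, J. and Szemerédi, E. (1982). Largest random component of a k-cube. *Combinatorica* 2.

Brown, G. W. (1951). Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*. Wiley.

Centola, D. and Baronchelli, A. (2015). The spontaneous emergence of conventions: an experimental study of cultural evolution. *PNAS* 112.

Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. *Annals of Probability* 47.

Cook, N., Goldstein, L. and Johnson, T. (2018). Size biased couplings and the spectral gap for random regular graphs. *Annals of Probability* 46.

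Cooper, C., Elsässer, R., Radzik, T., Rivera, N. and Shiraga, T. (2015). Fast consensus for voting on general expander graphs. *DISC*.

Ellison, G. (1997). Learning from personal experience: one rational guy and the justification of myopia. *Games and Economic Behavior* 19.

Fudenberg, D. and Kreps, D. (1993). Learning mixed equilibria. *Games and Economic Behavior* 5.

Fudenberg, D. and Takahashi, S. (2011). Heterogeneous beliefs and local information in stochastic fictitious play. *Games and Economic Behavior* 71.

Gheissari, R., Sly, A. and Sohn, Y. (2025). Rapid phase ordering for Ising and Potts dynamics on random regular graphs. arXiv:2505.15783.

Goel, G. and Sah, A. (2026). Majority dynamics on sparse random graphs. arXiv:2609.14957.

Hu, S., Soh, H. and Piliouras, G. (2023). The best of both worlds in network population games: reaching consensus and convergence to equilibrium. *NeurIPS*.

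Lewis, D. (1969). *Convention*. Harvard University Press.

Morris, S. (2000). Contagion. *Review of Economic Studies* 67.

Mossel, E., Neeman, J. and Tamuz, O. (2014). Majority dynamics and aggregation of information in social networks. *Autonomous Agents and Multi-Agent Systems* 28.

Shimizu, N. and Shiraga, T. (2020). Quasi-majority functional voting on expander graphs. arXiv:2002.07411.

Tikhomirov, K. and Youssef, P. (2019). The spectral gap of dense random regular graphs. *Annals of Probability* 47.
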